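\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\yyy}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{NN}^{\sigma}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Id}{Id}

\title{A Short Proof of the Controlled Universal Approximation Theorem\\
for Geometric Deep Networks}
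\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Papon showed that a continuous map between Riemannian manifolds of
dimensions $p$ and $m$ can be approximated, on balls of a controlled radius, by a
feedforward network of width $p+m+2$ acting in normal coordinates. They gave three depth
estimates, one for each class of activation function and each with its own argument. We
prove their theorem by one construction that serves all three classes. It rests on an
identity for $2\times2$ matrices which evaluates any multivariate Chebyshev sum, stably, in
two registers. Apart from storing numbers, the activation function only has to multiply two
of them. The proof uses no earlier universal approximation theorem, and it improves all
three depth estimates. We also show that one boundary case, allowed by the wording of the
original radius condition but not by its proof, has to be excluded.
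\end{abstract}

\section{Introduction}

Directions, shapes and covariance matrices are points of manifolds, and a common way to
process such data is to run an ordinary feedforward network in normal coordinates.
\citet{KP} call this model a \emph{geometric deep network} (GDN). Their central result is
the \emph{controlled universal approximation theorem} \citep[Section~3.2]{KP}. It states
that GDNs of width $p+m+2$ approximate every continuous map from a $p$-manifold to an
$m$-manifold on balls of an explicit radius, and it bounds the depth required.

Nearly all the difficulty lies in the depth bound. Universality at bounded width goes back
to \citet{Gripenberg} for twice continuously differentiable activations, and \citet{KL}
obtained the width $p+m+2$ for almost arbitrary ones. The latter proof has two branches.
Non-polynomial activations are handled by the classical theorem for shallow networks, and
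polynomial ones by an approximate division. \citet{KP} make both branches quantitative.
They use Bernstein polynomials, an extension theorem, a decomposition into ridge
polynomials, a point at which no derivative of the (mollified) activation vanishes, finite
differences of unbounded order, and a separate count of multiplications in the polynomial
case. The depth estimate of \citet{GJM} for complex networks with smooth activations builds
on the same ideas. We know of no shorter argument that covers all three classes.

\subsection*{Contributions}

We derive the theorem from four elementary lemmas, all proved here. Polynomial and
non-polynomial activations are never distinguished, and the only property of the activation
that affects the depth is the cost of one multiplication.

The shorter route gives smaller networks. Let $r$ be the scale on which the target varies
by $4\epsilon/5$. The original estimates are of order at least $r^{-2p}$ for smooth
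non-polynomial activations, and at least $r^{-4p-2}$, with an extra neuron per layer, for
polynomial ones. We obtain $r^{-p}$ for both, with no extra neuron. For Lipschitz
activations the third original estimate is exponential in $r^{-2}$, and ours is polynomial
in $r^{-1}$.

Such gains were already available for special activations. For smooth non-polynomial ones
the exponent $p$ can be reached through the shallow networks of \citet{Mhaskar}, and for
the ReLU \citet{HS} do better than our general bound.

\subsection*{Our Approach}

Think of the neurons of a layer as registers. Of the $p+m+2$ available, $p$ hold the input,
$m$ hold the outputs and one evaluates the activation. Each output must therefore be
computed in its own register and a single spare one. The obvious way to evaluate a
polynomial needs three: one for the running sum, one for the current term, and one in which
to accumulate the next product.

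We avoid the third by making every operation on the two registers invertible. Put
\begin{equation}\label{eq:M}
M_i=\begin{pmatrix}u_i&-1\\1&0\end{pmatrix},\qquad
W_k=M_1^{k_1}\cdots M_p^{k_p}\quad(k\in\mathbb{Z}^p),\qquad
e=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
Applying $M_i$ or $M_i^{-1}$ costs one multiplication. If we apply $W_k^{-1}$, add $c\,e$
and apply $W_k$, we have added $c\,W_ke$ to the registers without ever storing that term.
Since $M_i^{j}+M_i^{-j}$ is a Chebyshev polynomial times the identity matrix, these terms
add up to any Chebyshev sum we like. Since the $W_k$ are uniformly bounded, errors in the
multiplications accumulate only linearly.

The ingredients have a history. The register model is that of \citet{KL}. Multiplying by
means of a second difference is standard \citep{LTR,KL}, and so is mollifying the
activation \citep{LLPS}. The polynomial approximant is the Fej\'er--Korovkin mean
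\citep{Korovkin}. The matrix $M_i$ is one step of the recurrence of \citet{Clenshaw}, which
\citet{MO} and \citet{TT} implement by networks in one variable; see \citet{OS} for the
stability of Chebyshev expansions in network constructions. Saving registers by doing and
undoing invertible steps is the idea of \citet{BC}, and similar $2\times2$ matrices appear
in \citet{BIZ}. The step that we believe to be new is Lemma~\ref{lem:clenshaw}, which runs
Clenshaw's recurrence in any number of variables on the same two registers.

\subsection*{Organization of Paper}

Section~\ref{s:background} fixes the metric and geometric notation.
Section~\ref{s:main} states the theorem and discusses its radius condition, and
Section~\ref{s:models} passes to the composite models built from GDNs.
Appendix~\ref{a:background} recalls a classical bound on the injectivity radius.
The proof of the theorem is Appendix~\ref{a:proofs}, which needs
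Appendix~\ref{a:background} only in its last step.

\subsection*{Notation and Standing Assumptions}

A network of \emph{depth} $J$ is a map
$A_{J+1}\circ\sigma\circ A_J\circ\dots\circ\sigma\circ A_1$, where the $A_j$ are affine and
$\sigma$ acts on each coordinate. The class $\NN_{p,m,k}$ consists of the networks from
$\rr^p$ to $\rr^m$ whose hidden layers have at most $k$ neurons. We write $|\cdot|$ for the
Euclidean norm. Our hypothesis on $\sigma$ is that of \citet{KP}.

\begin{assumption}[Activation Function]\label{ass:sigma}
The function $\sigma:\rr\to\rr$ is continuous, is not affine, and has a non-zero derivative
at some point.
\end{assumption}

\section{Background}\label{s:background}

Throughout, $\xxx$ and $\yyy$ are complete connected Riemannian manifolds of dimensions
$p,m\ge1$.

\subsection{Uniform Continuity}

For a map $f$ between metric spaces, set
\[
\omega(f,t)=\sup\{d(f(a),f(b)):d(a,b)\le t\},\qquad
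\omega^{-1}(f,s)=\sup\{t:\omega(f,t)\le s\}.
\]
Let $f:\xxx\to\yyy$ be uniformly continuous. Subdividing a minimizing geodesic shows that
$\omega(f,\cdot)$ is subadditive. It is therefore finite and continuous, and
\begin{equation}\label{eq:subadd}
\omega(f,t)\le(1+t/r)\,\omega(f,r)\qquad(t\ge0,\ r>0).
\end{equation}

\subsection{Riemannian Geometry}

We identify tangent spaces isometrically with Euclidean spaces. By completeness, the
exponential map $\Exp_{\xxx,x}$ is defined on all of $\rr^p$. For
$t\le\inj_\xxx(x)$, the injectivity radius, it is a diffeomorphism from the open ball
$B(0,t)$ onto $B_\xxx(x,t)$.

If the sectional curvatures of $\xxx$ lie in $[-k,k]$, with $k>0$, put
\begin{equation}\label{eq:beta}
\beta_\xxx(x)=\sup_{0<t<\pi/(4\sqrt k)}\
t\,\frac{\Vol_\xxx B_\xxx(x,t)}{\Vol_\xxx B_\xxx(x,t)+\Vol_{T_x\xxx}B(0,2t)}.
\end{equation}
This is the quantity $\delta(\xxx,x,k^\star_\xxx)$ of \citet{KP}. As in \citet{CGT}, we
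measure the tangent ball in the metric pulled back by $\Exp_{\xxx,x}$. Our statements also
hold if it is given its Lebesgue measure (Remark~\ref{rem:lebesgue}).

\section{Main Result on GDNs}\label{s:main}

\subsection{Controlled Universal Approximation}

The original statement takes $\xxx$ compact and $f$ continuous. We need only the uniform
continuity that this implies.

\begin{theorem}[Controlled Universal Approximation]\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{ass:sigma}, let $f:\xxx\to\yyy$ be uniformly
continuous, and let $x\in\xxx$ and $\delta>0$ satisfy
\begin{equation}\label{eq:radius}
\delta<\inj_\xxx(x),\qquad
f\big(\overline{B_\xxx(x,\delta)}\big)\subseteq B_\yyy\big(f(x),\inj_\yyy(f(x))\big).
\end{equation}
The second condition holds, in particular, if $\omega(f,\delta)<\inj_\yyy(f(x))$.
\begin{enumerate}
\item[(i)] \textbf{Well-definedness.} Each $g\in\NN_{p,m,p+m+2}$ defines a GDN
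$\hat f=\Exp_{\yyy,f(x)}\circ g\circ\Exp_{\xxx,x}^{-1}$ on $\overline{B_\xxx(x,\delta)}$.

\item[(ii)] \textbf{Approximation.} For every $\epsilon>0$, some such $g$ gives
$d_\yyy(f,\hat f)\le\epsilon$ on $\overline{B_\xxx(x,\delta)}$.

\item[(iii)] \textbf{Depth.} If $f$ is constant, take $g=0$. Otherwise put
$r=\omega^{-1}(f,4\epsilon/5)$. As $\epsilon\downarrow0$, the network in (ii) can be chosen
of depth
\[
O\big(r^{-p}/\omega^{-1}(\sigma,r^{6p+4})\big),
\]
and of depth $O(r^{-p})$ if $\sigma$ is $C^2$ and non-affine on some open interval. In each
row of Table~\ref{tab:depth} this depth is little-$o$ of the original estimate, for any
fixed $\kappa_1\in(0,1]$, $\kappa_2>0$ and $B>0$.
\end{enumerate}
If, moreover, both manifolds have bounded sectional curvature, then
\begin{equation}\label{eq:lower}
\min\big\{\beta_\xxx(x),\,\omega^{-1}\big(f,\beta_\yyy(f(x))\big)\big\}\le
\min\big\{\inj_\xxx(x),\,\omega^{-1}\big(f,\inj_\yyy(f(x))\big)\big\},
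\end{equation}
and every $\delta>0$ smaller than the left-hand side satisfies~\eqref{eq:radius}.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Activation & \citet{KP} & Theorem~\ref{thm:main}\\
\midrule
$C^\infty$, non-polynomial & $m(\nu_1/\kappa_2)^{2p}$ & $r^{-p}$\\
Non-affine polynomial & $m(m+p)(\nu_1/\kappa_2)^{4p+2}$ & $r^{-p}$\\
Continuous, non-polynomial &
$\dfrac{m(\nu_2/\kappa_2)^{2p}}
{\kappa_2\,\omega^{-1}\Big(\sigma,\frac{\epsilon}{2Bm(2^{\nu_2^2+1}-1)}\Big)}$ &
$\dfrac{r^{-p}}{\omega^{-1}(\sigma,r^{6p+4})}$\\[3ex]
\bottomrule
\end{tabular}
\caption{Order of the depth, with
$\nu_j=2\delta/\omega^{-1}\big(f,\kappa_1\epsilon/(jm(1+p/4))\big)$ and $1/0=\infty$. The
second original estimate is for width $p+m+3$.}
\label{tab:depth}
\end{table}

The constants $\kappa_1,\kappa_2$ of \citet{KP} are allowed to depend on the curvature. By
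(iii) one may take both equal to $1$, and for small $\epsilon$ the original expressions
then bound the depth with implied constant $1$. A non-asymptotic bound, finite for every
$\sigma$, is given in~\eqref{eq:depth}.

\subsection{Discussion: The Radius Condition}

\citet{KP} require $\delta$ to be smaller than the right-hand side of~\eqref{eq:lower}.
With the generalized inverse $\inf\{t:\omega(f,t)\ge s\}$ of \citet{EH}, which they cite,
this gives $\omega(f,\delta)<\inj_\yyy(f(x))$ and hence~\eqref{eq:radius}. That strict
inequality is what their proof uses. With the supremum formula that they display, one more
case is admitted: $\omega(f,\cdot)$ may be constant and equal to $\inj_\yyy(f(x))$ on an
interval starting at $\delta$. In that case the conclusion can fail, whatever the network.

\begin{example}[The Boundary Case Must Be Excluded]\label{ex:sphere}
Let $\xxx=\yyy=S^2$, and let $f$ be a homeomorphism that fixes $x$ and sends a point of
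$B(x,\delta)$ to $-x$, where $\delta<\pi$. Both injectivity radii equal $\pi$, and
$\omega^{-1}(f,\pi)=\infty$. Choose a closed cap $\Delta$ about $-x$, of radius $a<\pi/2$,
with $f^{-1}(\Delta)\subseteq B(x,\delta)$. Suppose that a GDN had error less than $a$.
Then $\gamma=g\circ\Exp_x^{-1}\circ f^{-1}$ would satisfy $d(\Exp_x\gamma(y),y)<a$ on
$\Delta$. In particular $\gamma$ has no zero on $\Delta$, so $\gamma/|\gamma|$ has degree
$0$ on $\partial\Delta$. For $y\in\partial\Delta$ the shortest arc from $y$ to
$\Exp_x\gamma(y)$ avoids $\pm x$, so the longitude of $\Exp_x\circ\gamma$ has degree $\pm1$
on $\partial\Delta$. But that longitude is $\operatorname{sign}(\sin|\gamma|)\,
\gamma/|\gamma|$, and the sign is constant on $\partial\Delta$. This is a contradiction.
\end{example}

\section{Building Universal Models from GDNs}\label{s:models}

The general version of the theorem in \citet[Section~4.3]{KP} surrounds several GDNs with
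fixed layers. We record how it follows from Theorem~\ref{thm:main}. Its ``efficient case''
is imported from their separate theorem on efficient datasets, which we do not revisit.

The fixed layers are a continuous injection $\phi$ of a compact metric space $\XX$ into
$\xxx$, finitely many Riemannian coverings $\rho_i:\mathcal F_i\to\yyy_i$ of complete
connected $m_i$-manifolds, and a continuous map $\rho$ from $\prod_i\yyy_i$, with the
maximum metric, to a metric space $\mathcal Z$. The map $\rho$ has a continuous right
inverse $\rho^\dagger$ on its image. For the given $\epsilon>0$, a continuous map
$H:\mathcal Z\to\operatorname{Im}\rho$ moves every point by less than $\epsilon/2$. For a
continuous target $f:\XX\to\mathcal Z$, put
$(h_i)_i=\rho^\dagger\circ H\circ f\circ\phi^{-1}$ on $\phi(\XX)$.

\begin{corollary}[Composite Models]\label{cor:general}
Let $x\in\phi(\XX)$, $0<\delta<\inj_\xxx(x)$ and
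$\phi(\XX)\subseteq\overline{B_\xxx(x,\delta)}$. Suppose that each $h_i$ takes its values
in the open injectivity ball about $h_i(x)$, and choose $y_i\in\rho_i^{-1}(h_i(x))$. Then
there are $g_i\in\NN_{p,m_i,p+m_i+2}$ such that
\[
\rho\circ\big(\rho_i\circ\Exp_{\mathcal F_i,y_i}\circ g_i\circ\Exp_{\xxx,x}^{-1}\circ\phi\big)_i
\]
is within $\epsilon$ of $f$ on $\XX$. If $\omega(\rho,\epsilon')\le\epsilon/2$, then $g_i$
can be given the depth that Theorem~\ref{thm:main} provides at accuracy $\epsilon'$ for any
uniformly continuous extension of $h_i$ to $\xxx$ satisfying~\eqref{eq:radius}.
\end{corollary}

The modulus of $h_i$ on $\phi(\XX)$ alone cannot control the depth. For a function equal to
$0$ and $1$ on two disjoint closed intervals, $\omega^{-1}$ is bounded below. Yet for
polynomial $\sigma$, networks of bounded depth are polynomials of bounded degree, and these
cannot converge to it.

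\section*{Conclusion}

The controlled universal approximation theorem reduces to the observation that two
registers suffice for the stable evaluation of a polynomial. Differentiability of $\sigma$
at one point supplies the registers, and its failure to be affine supplies the products.

\subsection*{Future Work}

The modulus of continuity of $\sigma$ enters only through one Riemann sum, in
Lemma~\ref{lem:product}. We do not know whether depth $r^{-p+o(1)}$ suffices at width
$p+m+2$ for every $\sigma$ satisfying Assumption~\ref{ass:sigma}.

\appendix

\section{Additional Background}\label{a:background}

Inequality~\eqref{eq:lower} is the injectivity radius estimate of \citet[Section~4]{CGT},
which \citet{KP} quote; see also \citet[Section~4.2]{CZ}. The estimate is often stated with
$t/2$ in place of the factor $t$ in~\eqref{eq:beta}, so we include the classical argument
with the constant needed here. It plays no part in (i)--(iii).

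We use two textbook facts about a complete manifold with curvature at most $1$
\citep[see][]{Petersen}. First, $\Exp_x$ has no critical point in $B(0,\pi)$, and in the
pulled-back metric the Hessian of $|\cdot|$ is at least $\cot|\cdot|$ in the directions
orthogonal to the radial one. Second, if $\ell=\inj(x)<\pi$, there is a geodesic loop at
$x$ of length $2\ell$ (Klingenberg's lemma).

\begin{lemma}[Cheeger--Gromov--Taylor]\label{lem:cgt}
If $\xxx$ has bounded sectional curvature, then $\beta_\xxx(x)<\inj_\xxx(x)$.
\end{lemma}

\begin{proof}
Rescale so that $k=1$. The expression in~\eqref{eq:beta} is continuous in $t$ and tends to
$0$ with $t$, so its supremum is its value at some $t\in(0,\pi/4]$. Let $V$ and
$\widetilde V$ be the two volumes there. We may assume $\ell=\inj_\xxx(x)<t$. Give
$\Omega=B(0,\pi/2)$ the pulled-back metric. By Gauss's lemma, a path from $\Exp_xv$ of
length $s<\pi/2-|v|$ lifts uniquely from $v$, and the lift stays in
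$\overline{B(0,|v|+s)}$. Let $\gamma$ be a geodesic loop at $x$ of length $2\ell$. For
integers $j$ with $2\ell|j|<\pi/2$, let $v_j$ be the endpoint of the lift of $\gamma^j$
from $0$.

The $v_j$ are distinct. Consecutive ones are, by uniqueness of lifts and $|v_1|=2\ell$.
Suppose $v_i=v_{i+d}$ with $d\ge2$, and consider
\[
Z=\{w\in\Omega^d:\Exp_xw_1=\dots=\Exp_xw_d\},\qquad
\Phi(w)=-\textstyle\sum_a\log\cos|w_a|.
\]
The manifold $Z$ is locally isometric to $\Omega$ under each projection. The function
$\Phi\ge0$ is proper and has positive definite Hessian. It thus has exactly one critical
point on each component of $Z$, because the basins of its gradient descent are open and
partition $Z$. Moving along $\gamma$ joins $(v_i,\dots,v_{i+d-1})$ to its cyclic shift. The
shift therefore preserves this component and fixes its critical point, which must lie on
the diagonal. The diagonal is open and closed in $Z$, so $v_i=v_{i+1}$, a contradiction.

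For $y\in B_\xxx(x,t)$, lift a shortest path from $x$ to $y$ from each $v_j$ with
$2\ell|j|\le t$. This gives $2\lfloor t/2\ell\rfloor+1>t/\ell-1$ distinct preimages of $y$
in $B(0,2t)$. Hence $\widetilde V>(t/\ell-1)V$, which is the claim.
\end{proof}

\begin{remark}[Lebesgue Measure on the Tangent Space]\label{rem:lebesgue}
The lemma remains true when $\widetilde V$ is replaced by the Lebesgue volume $V_0$ of
$B(0,2t)$. Put $s=p-1$ and $\mu=\frac12+(2+6s/5)^{-1}$. By the Bishop--Gromov theorem,
$\Vol B_\xxx(x,\tau)/\int_0^\tau\sinh^s$ is non-increasing in $\tau$. As
$\tau\coth\tau\le6/5$ on $(0,\pi/4]$, it follows that
$\Vol B_\xxx(x,\lambda t)\ge\lambda^{1+6s/5}V$ for $0\le\lambda\le1$. So the mean of
$3t/2-d(x,y)$ over $B_\xxx(x,t)$ is at least $\mu t$. The lifting argument gives $y$ more
than $(3t/2-d(x,y))/\ell-1$ preimages of norm at most $3t/2$. Hence $\mu tV/\ell<V+V'$,
where $V'$ is the pulled-back volume of $B(0,3t/2)$.

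The Jacobian of $\Exp_x$ at radius $\tau$ is at most $(\sinh\tau/\tau)^s$, so
$V'\le\frac34(\frac{15}{16})^sV_0$ and $V\le\frac12(\frac9{16})^sV_0$. The required
inequality $V+V'\le\mu(V+V_0)$ now follows from
\[
\tfrac32\big(\tfrac{15}{16}\big)^s+(1-\mu)\big(\tfrac9{16}\big)^s\le2\mu .
\]
For $s\ge7$ the left side is below $1$. For $s=0,\dots,6$ it is at most $1.50$, $1.52$,
$1.41$, $1.30$, $1.20$, $1.11$, $1.04$, while $2\mu$ is at least $2$, $1.62$, $1.45$,
$1.35$, $1.29$, $1.25$, $1.21$.
\end{remark}

\section{Proofs}\label{a:proofs}

\subsection{Technical Lemmas}

The first two lemmas contain everything we use about $\sigma$. A \emph{$\sigma$-step} on
$\rr^d$ adds $c\,\sigma(\alpha(z))$ to one coordinate of $z$, where $c\in\rr$ and $\alpha$
is affine. A \emph{program} is a finite composition of $\sigma$-steps and affine maps of
$\rr^d$.

\begin{lemma}[Registers]\label{lem:register}
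A program on $\rr^d$ with $J\ge1$ $\sigma$-steps is a locally uniform limit of networks of
width $d+1$ and depth $J$.
\end{lemma}

\begin{proof}
If $\sigma'(a)\ne0$, then
$(\sigma(a+\lambda t)-\sigma(a))/(\lambda\sigma'(a))\to t$ locally uniformly as
$\lambda\to0$. A $\sigma$-step is therefore a limit of networks with one hidden layer, in
which $d$ neurons copy $z$ and one computes $\sigma(\alpha(z))$. Locally uniform
convergence of continuous maps is preserved by composition.
\end{proof}

\begin{lemma}[Products]\label{lem:product}
There are a compact interval $S$ and a constant $C_\sigma$ with the following property. Let
$0<\eta\le1$, and let the integer $q\ge1$ be \emph{$\eta$-admissible}, meaning that
$\omega(\sigma|_S,1/q)\le\eta^3$ or that $\sigma$ is $C^2$ and non-affine on some open
interval. Then some linear combination $\Pi$ of at most $4q$ functions
$\sigma(\alpha(a,b))$, with $\alpha$ affine, satisfies
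\[
|\Pi(a,b)-ab|\le C_\sigma\eta\qquad(a,b\in[-1,1]).
\]
\end{lemma}

\begin{proof}
If $s$ is $C^2$ on $[t-2\lambda,t+2\lambda]$, then
\begin{align*}
\Delta_\lambda s(a,b)
&:=\lambda^{-2}\big(s(t+\lambda a+\lambda b)-s(t+\lambda a)-s(t+\lambda b)+s(t)\big)\\
&\phantom{:}=ab\int_0^1\!\!\int_0^1s''(t+\lambda ya+\lambda zb)\,dy\,dz .
\end{align*}
In the $C^2$ case choose $t$ with $\sigma''(t)\ne0$, and take
$\Pi=\Delta_\lambda\sigma/\sigma''(t)$ with $\lambda$ small.

In general let $s=\int\sigma(\cdot+\tau)\varphi(\tau)\,d\tau$, where $\varphi$ is a smooth
probability density supported in $[0,1]$. Since $\sigma$ is a pointwise limit of such
smooth functions, one of them is not affine. Fix it, fix $t$ with $s''(t)\ne0$, and put
$S=[t-2,t+3]$. The identity gives $\Delta_\eta s=s''(t)\,ab+O(\eta)$. The Riemann sum
\[
s_q=\sum_{j=1}^q\sigma(\cdot+j/q)\int_{(j-1)/q}^{j/q}\varphi
\]
is within $\omega(\sigma|_S,1/q)\le\eta^3$ of $s$ on $[t-2,t+2]$. Hence
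$|\Delta_\eta s_q-\Delta_\eta s|\le4\eta$, and we take $\Pi=\Delta_\eta s_q/s''(t)$.
\end{proof}

Admissible integers always exist, since $\sigma$ is uniformly continuous on $S$.

For $u\in[-1,1]^p$ write $u_i=2\cos\theta_i$, with $\theta_i\in[\pi/3,2\pi/3]$. By a
\emph{Chebyshev sum of order $n$} we mean a function
\[
P(u)=\sum_{k\in\{-n,\dots,n\}^p}c_k\prod_{i=1}^p\cos(k_i\theta_i)
\]
whose coefficients $c_k$ are unchanged when any entry of $k$ changes sign.

\begin{lemma}[Chebyshev Sums as Local Averages]\label{lem:average}
Let $F:\rr^p\to\rr^m$ be continuous with $|F|\le R$, and let $n\ge2$. There is a Chebyshev
sum $P$ of order $n$, with $|c_k|\le R$, such that for each $u\in[-1,1]^p$ some random
vector $U$ satisfies
\[
P(u)=\ee F(U),\qquad \ee|U-u|^2\le4\pi^2p/n^2 .
\]
\end{lemma}

\begin{proof}
Put $a_j=\sin(j\pi/n)$. Let $\tau_1,\dots,\tau_p$ be independent, each with density on
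$[-\pi,\pi]$ proportional to the even trigonometric polynomial
$\big|\sum_{j=1}^{n-1}a_j\exp(\mathrm{i}j\tau)\big|^2$. Since $a_0=a_n=0$ and
$a_{j-1}+a_{j+1}=2\cos(\pi/n)\,a_j$,
\[
\ee\cos\tau_i=\frac{\sum_ja_ja_{j+1}}{\sum_ja_j^2}=\cos(\pi/n).
\]
Let $U_i=2\cos(\theta_i+\tau_i)$. Then $|U_i-u_i|^2\le8(1-\cos\tau_i)$, whose mean is at
most $4\pi^2/n^2$. As a function of $\theta\in\rr^p$, $\ee F(U)$ is the convolution of
$F(2\cos\theta_1,\dots,2\cos\theta_p)$ with the product of the densities. It is therefore a
trigonometric polynomial, bounded by $R$, which is even and of degree at most $n$ in each
variable. Take the $c_k$ to be its Fourier coefficients.
\end{proof}

\subsection{Depth Estimates for Chebyshev Sums}

The next lemma is the main step. Recall $M_i$, $W_k$ and $e$ from~\eqref{eq:M}.

\begin{lemma}[Clenshaw's Recurrence on Two Registers]\label{lem:clenshaw}
Let $P$ be a real-valued Chebyshev sum of order $n$ with $|c_k|\le1$, and put
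$N=(p+2)(2n+1)^p$. There is a list of at most $N$ instructions of the forms
\[
v\mapsto M_i^{\pm1}v,\qquad v\mapsto v+c_ke\qquad(v\in\rr^2)
\]
which takes $0$ to $P(u)e$ for every $u\in[-1,1]^p$. If each matrix instruction is carried
out with an error of at most $\gamma\le1$ whenever $|v|\le4^pN$, then the final error is at
most $2^pN\gamma$.
\end{lemma}

\begin{proof}
\emph{The identity.} The matrix $M_i$ has the distinct eigenvalues
$\exp(\pm\mathrm{i}\theta_i)$, so $M_i^j+M_i^{-j}=2\cos(j\theta_i)\Id$. Averaging over the
$2^p$ sign changes of $k$, with the factors kept in order, gives
\begin{equation}\label{eq:identity}
\sum_kc_kW_k=\sum_kc_k\prod_{i=1}^p\frac{M_i^{k_i}+M_i^{-k_i}}2=P(u)\Id .
\end{equation}

\emph{The list.} For each $k$, apply $W_k^{-1}$ factor by factor, add $c_ke$, and apply
$W_k$ factor by factor. This adds $c_kW_ke$ to $v$, so by~\eqref{eq:identity} the result is
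$P(u)e$. For fixed $k_1,\dots,k_{p-1}$, let $k_p$ run from $-n$ to $n$. Between two
consecutive additions the matrices then cancel down to a single $M_p^{-1}$. Each of these
$(2n+1)^{p-1}$ runs takes at most $2pn+2n$ matrix instructions and $2n+1$ additions, so the
total is at most $N$.

\emph{Stability.} The matrix $M_i$ preserves the form $v_1^2-u_iv_1v_2+v_2^2$, which lies
between $\frac12|v|^2$ and $\frac32|v|^2$. Hence $\|M_i^j\|\le\sqrt3$ for all
$j\in\mathbb Z$, and $\|W_k^{\pm1}\|\le2^p$. Let $G$ be the product of the matrices applied
so far. At every stage $G=W_k^{-1}$ for some $k$, and at the end $G=\Id$. Follow the vector
$w=G^{-1}v$. An addition changes it by $c_kW_ke$. A matrix instruction changes it only
through its error, and so by at most $2^p\gamma$. By induction, after $j\le N$ instructions
$|w|\le2^pj$ and $|v|\le4^pj$, so the error hypothesis applies at every step. At the end
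$v=w$, which differs from $\sum_kc_kW_ke$ by at most $2^pN\gamma$.
\end{proof}

\begin{proposition}[Narrow Networks for Chebyshev Sums]\label{prop:euclid}
There is a constant $C=C(p,m,\sigma)\ge1$ with the following property. Let $P$ be an
$\rr^m$-valued Chebyshev sum of order $n\ge1$ with $|c_k|\le1$, let $0<\zeta\le1$, and let
$q$ be $\eta$-admissible for $\eta=\zeta/(Cn^{2p})$. Then some $g\in\NN_{p,m,p+m+2}$ of
depth at most $Cn^pq$ satisfies $|g-P|\le\zeta$ on $[-1,1]^p$.
\end{proposition}

\begin{proof}
We write a program on $p+m+1$ registers. The first $p$ hold $u$, and the others, $m$
outputs and one spare, start at $0$. For each coordinate of $P$ in turn, run the list of
Lemma~\ref{lem:clenshaw} on the corresponding output register and the spare one, and then
reset the spare one to $0$. The additions and resets are affine. The matrix instructions
are
\[
M_i(a,b)=(-b,a)+(u_ia,0),\qquad M_i^{-1}(a,b)=(b,-a)+(0,u_ib).
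\]
Each is a linear map, followed by adding to one register the product of $u_i$ with the
content $y$ of the other. Replace that product by $\Gamma\,\Pi(u_i,y/\Gamma)$, where
$\Gamma=4^pN$ and $\Pi$ is given by Lemma~\ref{lem:product}. This takes at most $4q$
$\sigma$-steps, none of which alters $u_i$ or $y$. Its error is at most
$\gamma=\Gamma C_\sigma\eta$ when $|v|\le\Gamma$.

As $N=O(n^p)$, a large enough $C$ ensures $2^pN\gamma\le\zeta/(2m)$, and in particular
$\gamma\le1$. The program then computes $P$ to within $\zeta/2$ with at most $4mNq$
$\sigma$-steps. Apply Lemma~\ref{lem:register}.
\end{proof}

\subsection{Proofs of the GDN Approximation Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) holds because $\delta<\inj_\xxx(x)$ and $E=\Exp_{\yyy,f(x)}$ is defined on all of
$\rr^m$. It suffices to prove (ii) for small $\epsilon$.

\medskip\noindent\textbf{Step 1 -- Normal coordinates.}
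By~\eqref{eq:radius} and compactness, $f(\overline{B_\xxx(x,\delta)})\subseteq E(Q)$ for a
closed ball $Q$ about $0$ of radius $0<R<\inj_\yyy(f(x))$. The map
\[
\xi(u)=\Exp_{\xxx,x}\big(\delta u/\max\{1,|u|\}\big)
\]
is $L$-Lipschitz on $\rr^p$ for some $L\ge1$, and it sends the closed unit ball onto
$\overline{B_\xxx(x,\delta)}$. Put $F=E^{-1}\circ f\circ\xi:\rr^p\to Q$. There is a
constant $K$ such that, for $z,w\in Q$,
\begin{equation}\label{eq:taylor}
|w-z|\le K\,d_\yyy(Ez,Ew),\qquad
\big|\,d_\yyy(Ez,Ew)-|dE_z(w-z)|\,\big|\le K|w-z|^2 .
\end{equation}
Indeed, near the diagonal $d_\yyy(Ez,Ew)$ is the norm of $\Exp_{\yyy,Ez}^{-1}(Ew)$. This
vector is smooth in $(z,w)$ and vanishes at $w=z$, where its derivative in $w$ is the
invertible map $dE_z$, so Taylor's theorem applies. Away from the diagonal,
\eqref{eq:taylor} follows from compactness and the injectivity of $E$ on $Q$.

\medskip\noindent\textbf{Step 2 -- Approximation by a Chebyshev sum.}
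Let $0<r\le1$ satisfy $\omega(f,r)\le4\epsilon/5$. Apply Lemma~\ref{lem:average} to $F$
with $n=\lceil16\pi\sqrt p\,L/r\rceil$. Fix $u$ with $|u|\le1$, and put $z=F(u)$, $Z=F(U)$
and $D=d_\yyy(Ez,EZ)$. By~\eqref{eq:subadd},
$D\le\frac45\epsilon\,(1+L|U-u|/r)$, so
\[
(\ee D^2)^{1/2}\le\tfrac45\epsilon\big(1+\tfrac18\big)=0.9\,\epsilon .
\]
The point $P(u)=\ee Z$ lies in the convex set $Q$. By~\eqref{eq:taylor} and Jensen's
inequality,
\begin{align*}
d_\yyy\big(f(\xi(u)),E(P(u))\big)
&\le\ee|dE_z(Z-z)|+K\,\ee|Z-z|^2\\
&\le\ee D+2K\,\ee|Z-z|^2\ \le\ 0.9\,\epsilon+2K^3\epsilon^2 .
\end{align*}
This is at most $0.95\,\epsilon$ for small $\epsilon$.

\medskip\noindent\textbf{Step 3 -- The network.}
Let $L'$ be a Lipschitz constant for $E$ on $2Q$. Apply Proposition~\ref{prop:euclid} to
$P/R$ with $\zeta=\epsilon/(20RL')$, which is at most $1$ for small $\epsilon$. If $g_0$ is
the resulting network, then $g=R\,g_0(\cdot/\delta)$ adds an error of at most
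$0.05\,\epsilon$ to that of Step~2. This proves (ii), with
\begin{equation}\label{eq:depth}
\operatorname{depth}(g)\le C'r^{-p}q\qquad
\text{for every $(\epsilon r^{2p}/C')$-admissible $q$.}
\end{equation}
The constant $C'$ and the threshold for $\epsilon$ depend on $f$ only through $f(x)$ and
$R$.

\medskip\noindent\textbf{Step 4 -- The rates.}
Let $f$ be non-constant, and take $r=\omega^{-1}(f,4\epsilon/5)$, which is finite for small
$\epsilon$. By continuity $\omega(f,r)\le4\epsilon/5$, and by~\eqref{eq:subadd}
$0<\omega(f,1)\le(1+1/r)\epsilon$. Hence $r=O(\epsilon)$, and
$(\epsilon r^{2p}/C')^3\ge r^{6p+4}$ for small $\epsilon$. In~\eqref{eq:depth} we may
therefore take $q=\lceil2/\omega^{-1}(\sigma,r^{6p+4})\rceil$ whenever this is finite, and
$q=1$ in the $C^2$ case. Since $\sigma$ is not constant, $\omega^{-1}(\sigma,\cdot)$ is
bounded near $0$, so rounding up costs only a constant factor. This gives both bounds in
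(iii).

To compare them with Table~\ref{tab:depth}, note that $m(1+p/4)\ge5/4$ and
$\kappa_1\le1$. Thus $\nu_2\ge\nu_1\ge2\delta/r$, and $r^{-p}=o(\nu_1^{2p})$. This settles
the first two rows, where $\sigma$ is $C^2$. The third row follows as well, because
$\omega^{-1}(\sigma,\cdot)$ is non-decreasing and, for small $\epsilon$,
\[
\frac{\epsilon}{2Bm(2^{\nu_2^2+1}-1)}\le2^{-4\delta^2/r^2}\le r^{6p+4}.
\]

\medskip\noindent\textbf{Step 5 -- The curvature bound.}
Lemma~\ref{lem:cgt} and the monotonicity of $\omega^{-1}(f,\cdot)$ give~\eqref{eq:lower}.
If $\delta$ is smaller than its left-hand side, then $\delta<\inj_\xxx(x)$ and
$\omega(f,\delta)\le\beta_\yyy(f(x))<\inj_\yyy(f(x))$, so~\eqref{eq:radius} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
In normal coordinates at $h_i(x)$, the map $h_i$ takes values in a closed ball whose radius
is less than the injectivity radius. Tietze's theorem and a cut-off extend it to a
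compactly supported continuous map from $\xxx$ to that ball. So uniformly continuous
extensions satisfying~\eqref{eq:radius} exist; fix one for each $i$.

By compactness there is an $\epsilon'>0$ such that moving a value of $(h_i)_i$ on
$\phi(\XX)$ by at most $\epsilon'$ moves its image under $\rho$ by at most $\epsilon/2$.
Any $\epsilon'>0$ with $\omega(\rho,\epsilon')\le\epsilon/2$ will do. Apply
Theorem~\ref{thm:main} to each extension at accuracy $\epsilon'$. Since $\rho_i$ is a local
isometry, $\rho_i\circ\Exp_{\mathcal F_i,y_i}=\Exp_{\yyy_i,h_i(x)}\circ d\rho_i$, and the
linear isometry $d\rho_i$ can be absorbed into the last layer of $g_i$. The composite model
is thus within $\epsilon/2$ of $\rho\circ(h_i)_i\circ\phi=H\circ f$, and so within
$\epsilon$ of $f$.
\end{proof}

\end{document}
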